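# A Duality-Free Proof of the Multiplier Bound for Prediction+Optimization with Soft Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction+optimization, it is convenient to replace hard linear constraints by penalties, provided that the optimal decisions stay the same. The main theorem of Yan et al. (2021) bounds the penalty multiplier needed for this. It is a form of Hoffman's error bound, whose usual short proof rests on nearest-point projection, Farkas' lemma and Carathéodory's theorem. This paper gives a proof that needs none of the three. It is a single induction on the constraints: independent constraints are repaired by inverting a matrix, and dependent ones by taking a convex combination, following an idea of Radon. The proof gives the multiplier $E\sqrt{\lambda_{\max}}$ in place of $O(E\sqrt n\,\lambda_{\max})$, with no sign condition on the data. We also recover the four special-case bounds of Yan et al. by explicit constructions, and we treat concave quadratic objectives.

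## 1 Introduction

Many decisions are made by solving a linear or quadratic program whose parameters come from a learned model. To train the model on the quality of those decisions, one must differentiate through the program. Yan et al. [1] do this by moving all hard constraints into the objective and then smoothing the penalties. Their approach depends on knowing how large the penalty multiplier must be.

Their general answer is [1, Theorem 6], which we call the *main theorem*. It bounds the utility gained at an infeasible point by $O(\sqrt n\,\lambda_{\max})$ times the total violation, where $\lambda_{\max}$ measures the conditioning of the constraints. Their argument estimates minimax angles in cones. A shorter route goes through Hoffman's error bound [2], which is known with a suitable explicit constant [3–6]. However, citing that bound only moves the difficulty elsewhere, and its usual proof passes the difficulty on to Farkas' lemma.

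In this paper, we prove the main theorem from elementary linear algebra. We fix a ball around the infeasible point and find a feasible point in it by induction on the constraints. There are two cases: 1) if the constraint normals are independent, one linear system gives the point; 2) otherwise, we omit each constraint in turn and take a convex combination of the resulting points.

The paper makes three contributions. First, it gives this proof, which is complete in Appendices A.1 and A.6 and uses no result from convex analysis or linear programming. Second, it proves the special cases in [1] independently, by constructing a nearby feasible point, and improves three of their bounds. Finally, it extends all the bounds to concave quadratic objectives, whose gradients are unbounded. The general distance inequality is classical, and the convex combination step is adapted from Radon [7]. Section 5 compares the proof with earlier ones.

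## 2 Preliminaries

### 2.1 Optimization Problems with Hard Constraints

We consider

$$
\max_{x\in\mathbb R^n} f(x)\quad\text{s.t. } Ax\le b,\quad Bx=c,\quad x\ge0. \tag{1}
$$

The feasible region $\mathcal C$ is nonempty, and $f^*=\sup_{\mathcal C}f$ is finite. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $v^+=\max(v,0)$ entrywise. As in [1], the rows of $A$ and $B$ are scaled to unit length, and $f$ is $E$-Lipschitz. For $f(x)=\theta^Tx$, this means $\|\theta\|\le E$.

Stack the constraints as $Gx\le h$, where

$$
G=\begin{bmatrix}A\\ B\\ -B\\ -I\end{bmatrix},\qquad h=\begin{bmatrix}b\\ c\\ -c\\ 0\end{bmatrix}.
$$

For a set $J$ of row indices, $G_J$ and $h_J$ denote the corresponding rows. At a point $x$, the *residual*, the *total violation* and the *utility gain* are

$$
w=Gx-h,\qquad V=\sum_i w_i^+,\qquad R=f(x)-f^*.
$$

The softened objective with multiplier $\beta$ is $L=f-\beta V$.

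### 2.2 Condition Measures

**The eigenvalue $\lambda_{\max}$.** Let $M$ consist of $n$ linearly independent rows of $A$, $B$ and $-I$. Let $P$ map these rows to an orthonormal basis; this is the meaning given to "orthogonal transformation" in [1, Appendix A]. The number $\lambda_{\max}$ is the largest eigenvalue of $P^TP$ over all such $M$.

Orthonormality says that $MP^TPM^T=I$, so $P^TP=M^{-1}M^{-T}$. Changing the sign of a row does not affect $\|M^{-1}\|$. Hence

$$
\sqrt{\lambda_{\max}}=\max\{\|M^{-1}\|: M\text{ is a nonsingular matrix made of } n \text{ rows of } G\}. \tag{2}
$$

The choice $M=-I$ shows that $\lambda_{\max}\ge1$.

**The angle $p$.** The special cases assume $A,B\ge0$ and use the smallest nonzero angle $p$ between a coordinate axis and a constraint hyperplane. Since the rows have unit length, $\sin p$ is the smallest positive entry of $A$ and $B$.

## 3 Methodology

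Every bound below comes from finding a feasible point near $x$. Indeed, any $y\in\mathcal C$ gives

$$
R\le f(x)-f(y)\le E\|x-y\|. \tag{3}
$$

The point $y$ need not be the nearest one, so we never need optimality conditions. Section 3.1 states the general construction. Sections 3.2–3.4 treat the three kinds of constraints and end with the main theorem. Statements 2–6 are numbered like their counterparts in [1], and the proofs are in Appendix A. In each special case, $\mathcal C$ and $V$ refer to all the constraints listed there.

### 3.1 Repairing an Infeasible Point

**Lemma 1** (Repairing a set of constraints). *For every $x\in\mathbb R^n$ and every set $J$ of row indices, there is a point $y$ with*

$$
G_Jy\le h_J\qquad\text{and}\qquad \|x-y\|\le\sqrt{\lambda_{\max}}\,\|w_J^+\|.
$$

The idea in the dependent case is as follows. Induction gives nearby points $y_i$, each of which can violate only its own constraint $i$. A linear relation splits them into two groups, and a combination of one group has the same constraint values as a combination of the other. Each constraint is then checked on the group that does not contain its possible violator.

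### 3.2 Inequality Constraints $Ax\le b$

Nonnegative normals have nonnegative inner products, so correcting one constraint never harms another.

**Theorem 2.** *If the only constraints are $Ax\le b$, with $A\ge0$, then $R\le EV$.*

### 3.3 Inequality Constraints $x\ge0$

When sign constraints are added, it suffices to lower all coordinates by a common amount and truncate at zero.

**Theorem 3.** *If the constraints are $Ax\le b$ and $x\ge0$, with $A,b\ge0$, then $R\le\sqrt n\,EV/\sin p$.*

**Corollary 4.** *If, in addition, $A$ has entries in $\{0,1\}$ before normalization, then $R\le nEV$.*

### 3.4 Equality Constraints $Bx=c$

A single equation on a box can be restored by moving coordinates all upward or all downward.

**Theorem 5.** *If the constraints are $0\le x\le b$ and one equation $Bx=c$, with $B\ge0$, then $R\le2EV/\sin p$.*

For general systems, Lemma 1 gives the main theorem.

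**Theorem 6** (Main theorem). *For problem (1), with data of arbitrary signs, every $x\in\mathbb R^n$ satisfies*

$$
R\le E\sqrt{\lambda_{\max}}\,\|w^+\|\le E\sqrt{\lambda_{\max}}\sum_i\max(w_i,0). \tag{4}
$$

*If $\beta>E\sqrt{\lambda_{\max}}$, then maximizing $L$ over $\mathbb R^n$ gives the same optimal value and the same maximizers as (1).*

Since $\sqrt{\lambda_{\max}}\le\sqrt n\,\lambda_{\max}$, this implies [1, Theorem 6], where the factor $E$ is absorbed into the $O(\cdot)$. Only violated constraints contribute to (4). One may even count only those that also pass through the feasible point nearest to $x$; see the remark in Appendix A.6. Table 1 compares the bounds.

| Statement | Yan et al. [1] | This paper |
|---|---|---|
| Theorem 2 | $O(1)$ | $1$ |
| Theorem 3 | $O(n^{1.5}/\sin p)$ | $\sqrt n/\sin p$ |
| Corollary 4 | $O(n^{1.5})$ | $n$ |
| Theorem 5 | $O(n^{1.5}/\sin p)$ | $2/\sin p$ |
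| Theorem 6 | $O(\sqrt n\,\lambda_{\max})$ | $\sqrt{\lambda_{\max}}$ |

*Table 1: The factor $\kappa$ in the bound $R\le\kappa EV$.*

## 4 Applications

### 4.1 Linear Programming and Resource Provisioning

**Choice of multiplier.** Let $f(x)=\theta^Tx-\alpha^T(Cx-d)^+$ with $\alpha\ge0$. The results apply with $E=\|\theta\|+\sum_i\alpha_i\|C_i\|$. Resource provisioning is the case in which $\theta=0$ and every soft constraint appears with both signs.

**Sharpness.** The first inequality in (4) can be an equality, even for nonnegative data and arbitrarily large $\lambda_{\max}$. Take $n=2$, $0<\varphi\le\pi/8$, $A=(\cos2\varphi,\ \sin2\varphi)$, $b=0$, and no equations. Then $\mathcal C=\{0\}$.

The Gram matrices of the three pairs of rows have smallest eigenvalues $1-\cos2\varphi$, $1-\sin2\varphi$ and $1$. Thus $\lambda_{\max}=1/(2\sin^2\varphi)$. At $x=(-\sin\varphi,\ \cos\varphi)^T$ we have $w^+=(\sin\varphi,\ \sin\varphi,\ 0)^T$. The linear objective with $\theta=Ex$ therefore gives $R=E=E\sqrt{\lambda_{\max}}\|w^+\|$.

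### 4.2 Portfolio Optimization

The portfolio objective is $f(x)=\theta^Tx-x^TQx-\alpha^T(Cx-d)^+$, with $Q$ symmetric positive semidefinite and $\alpha\ge0$. It is not globally Lipschitz unless $Q=0$, but concavity makes a local constant sufficient.

**Corollary 7.** *Let $f:\mathbb R^n\to\mathbb R$ be concave, and let $x^*$ maximize $f$ on $\mathcal C$. Statements 2–6 hold for all $x\in\mathbb R^n$ even if $f$ is $E$-Lipschitz only in a neighborhood of $x^*$.*

For the portfolio objective, any $E>\|\theta-2Qx^*\|+\sum_i\alpha_i\|C_i\|$ will do.

## 5 Related Work

**Error bounds and exact penalties.** Hoffman [2] proved that the distance to a nonempty polyhedron is at most a constant times the violation. Constants expressed through independent sets of rows appear in Güler, Hoffman and Rothblum [3] and in Klatte and Thiere [4]. The bound with constant (2) is due to Zhang [5]; see also [6, Section 2.1]. Other derivations use Fenchel duality [8], Ekeland's variational principle [9], or tangent cones of polyhedral set-valued maps [6]. Passing from a distance bound to an exact penalty through (3) is standard [10].

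**Helly-type arguments.** Omitting one set at a time, and splitting a dependence among the resulting points by sign, is Radon's method [7] for proving Helly's theorem. Our dependent case is an instance of that theorem in the range of $G_J$, and we prove it in full. Helly's theorem has long been used to reduce approximation and optimization problems to small subproblems [11, 12]. We know of no earlier proof of Hoffman's bound along these lines, though an argument this elementary may have been noticed before.

For comparison, the shortest earlier proof of (4) that we know has four steps.

1. Take the nearest point $x_0\in\mathcal C$ to $x$ and derive its first-order optimality condition.
2. Use Farkas' lemma to write $x-x_0=G_J^Tu$, where $u\ge0$ and the constraints in $J$ are tight at $x_0$.
3. Use Carathéodory's theorem for cones to make the rows of $G_J$ independent.
4. Estimate $\|x-x_0\|^2=u^Tw_J\le\|u\|\,\|w^+\|\le\sqrt{\lambda_{\max}}\,\|x-x_0\|\,\|w^+\|$.

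A self-contained version must also prove the two theorems quoted in steps 2 and 3. In our proof, the dependent case uses one linear relation, as the proof of Carathéodory's theorem alone does. The independent case is one matrix norm estimate, like step 4. Steps 1 and 2 have no counterpart: there is no auxiliary minimization, compactness argument, separation or dual variable.

## 6 Conclusion

We have derived the multiplier bound of [1], in a stronger form, from one induction that uses matrix rank and the convexity of a ball. The proof allows constraint data with negative entries, a case that [1] lists as future work. It does not make $\lambda_{\max}$ easier to compute, and it says nothing about the growth rate $\lambda_{\max}=O(n^2)$ reported empirically in [1]. When Statements 2–5 apply, their constants can be read directly from the data.

## Appendix A: Mathematical Proofs

### A.1 Lemma 1

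*Proof.* Move the origin to a feasible point, so that $h\ge0$. This does not change $G$, $w$ or distances. We use induction on $|J|$. Let $D$ be the closed ball with center $x$ and radius $\sqrt{\lambda_{\max}}\|w_J^+\|$.

*Case 1: the rows of $G_J$ are independent* (this includes $J=\emptyset$). Since $G$ has rank $n$, we can extend $G_J$ by further rows of $G$ to a nonsingular matrix $M$. Extend $w_J^+$ by zeros to $v\in\mathbb R^n$, and put $y=x-M^{-1}v$. Then $G_Jy-h_J=w_J-w_J^+\le0$, and $y\in D$ by (2).

*Case 2: the rows of $G_J$ are dependent.* Omitting an index does not increase the radius. So for each $i\in J$, induction gives a point $y_i\in D$ that satisfies all constraints in $J\setminus\{i\}$.

Since $G_J$ has rank less than $|J|$, the $|J|$ vectors $G_Jy_i$ satisfy a nontrivial linear relation. Move its negative terms to the other side, and divide by the larger of the two coefficient sums. This gives a partition $J=S\cup T$, with $T$ possibly empty, and numbers $t_i\ge0$ such that

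$$
\sum_{i\in S}t_i\,G_Jy_i=\sum_{i\in T}t_i\,G_Jy_i,\qquad \sum_{i\in S}t_i=1\ge\sum_{i\in T}t_i .
$$

Put $y=\sum_{i\in S}t_iy_i$, which lies in $D$ by convexity. It satisfies every constraint $j\in J$:

$$
\begin{aligned}
j\in T:&\qquad G_jy=\sum_{i\in S}t_i\,G_jy_i\le h_j,\\
j\in S:&\qquad G_jy=\sum_{i\in T}t_i\,G_jy_i\le\Big(\sum_{i\in T}t_i\Big)h_j\le h_j .
\end{aligned}
$$

In both lines the sum omits $i=j$, and the last step uses $h_j\ge0$. ∎

### A.2 Theorem 2

*Proof.* Put $y=x-\sum_iw_i^+A_i^T$. Since $A_jA_i^T\ge0$ and $A_jA_j^T=1$, we have $A_jy\le A_jx-w_j^+\le b_j$ for every $j$. Also $\|x-y\|\le V$. Apply (3). ∎

### A.3 Theorem 3

*Proof.* Put $t=V/\sin p$ and $y=(x-t\mathbf 1)^+$, so that $0\le y\le x^+$. The entries of $A$ lie in $[0,1]$, so each row satisfies

$$
A_ix^+-b_i\le(A_ix-b_i)^++\|(-x)^+\|_1\le V.
$$

If $A_iy=0$, then $A_iy\le b_i$ because $b\ge0$. Otherwise some $j$ has $A_{ij}\ge\sin p$ and $y_j=x_j-t>0$. In that case $A_iy\le A_ix^+-t\sin p\le b_i$. Thus $y$ is feasible.

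A nonnegative coordinate of $x$ moves by at most $t$, and a negative one moves by $|x_j|\le V\le t$. Hence $\|x-y\|\le\sqrt n\,t$. Apply (3). ∎

### A.4 Corollary 4

*Proof.* After normalization, every positive entry of $A$ is at least $1/\sqrt n$. Apply Theorem 3. The bound also holds for the violations measured before normalization, since these are no smaller. ∎

### A.5 Theorem 5

*Proof.* Clip each $x_j$ to $[0,b_j]$ and call the result $u$. Then $\|x-u\|_1$ is the total violation of the box constraints. The entries of $B$ lie in $[0,1]$, so

$$
|Bu-c|\le|Bx-c|+\|x-u\|_1=V.
$$

Feasibility gives $0\le c\le Bb$. Starting from $u$, move the coordinates with $B_j>0$ continuously toward $0$ if $Bu>c$, and toward $b_j$ if $Bu<c$. Stop at a point $y$ with $By=c$; this point is feasible.

All coordinate changes have the same sign, so $\|u-y\|_1\sin p\le|Bu-c|\le V$. Hence $\|x-y\|\le V+V/\sin p\le2V/\sin p$. Apply (3). ∎

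### A.6 Theorem 6

*Proof.* Apply Lemma 1 with $J$ the set of all rows. The resulting $y$ is feasible, so (3) and $\|w^+\|\le V$ give (4). Consequently,

$$
L(x)\le f^*-\big(\beta-E\sqrt{\lambda_{\max}}\big)V.
$$

If $\beta>E\sqrt{\lambda_{\max}}$, then $L<f^*$ outside $\mathcal C$, while $L=f$ on $\mathcal C$. The optimal values and the maximizers therefore agree. ∎

*Remark.* The constraints active at $x$ are described in [1] as passing through the nearest feasible point $x_0$. The bound also holds if only those constraints are counted. Let $J$ index the constraints tight at $x_0$, and take $y$ from Lemma 1. If $y$ were closer to $x$ than $x_0$ is, a short step from $x_0$ toward $y$ would stay feasible and reduce the distance to $x$, which is impossible. Hence $\|x-x_0\|\le\|x-y\|$, and (3) applied to $x_0$ gives $R\le E\sqrt{\lambda_{\max}}\|w_J^+\|$.

### A.7 Corollary 7

*Proof.* Each proof above constructs a feasible $y$ with $\|x-y\|\le\rho(x)$, where $\rho$ is either a constant multiple of $V$ or $\sqrt{\lambda_{\max}}\|w^+\|$. In each case $\rho$ is convex and continuous, and it vanishes on $\mathcal C$.

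If $x$ is close enough to $x^*$, both $x$ and $y$ lie in the neighborhood where $f$ is $E$-Lipschitz, so (3) holds. Thus the concave function $f-f^*-E\rho$ is zero at $x^*$ and nonpositive near $x^*$. A local maximum of a concave function is global, so $R\le E\rho(x)$ for every $x$. The claim about $L$ follows as in A.6. ∎
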